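\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}
\def\d{\,{\rm d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\avg}{avg}

\title{The Asymptotic Equivalence between the Cluster Tree\\ and the Gradient Flow for Sobolev Densities}
\author{Claude}
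\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arias-Castro and Qiao showed that climbing the cluster tree by successive projections onto level sets reproduces, as the step size vanishes, the clustering given by the gradient flow. Their density is a twice continuously differentiable Morse function. We establish the equivalence for continuous densities on $\R^d$ whose Hessian is merely integrable, assuming when $d\ge3$ that the negative part of the Laplacian is in $L^p$ for some $p>d/2$. The only condition on critical points is that the target mode be isolated among the modes. The flow consists of those gradient lines that do not collapse volume, and convergence is in probability over the starting point. The exponent $d/2$ is optimal. We also show that, where gradient lines collapse, the partition obtained from the cluster tree may have no limit.
\end{abstract}

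\section{Introduction}

A density can be divided into clusters through its level sets or through its gradient lines. This paper is about how much smoothness is needed for the two to agree.

\subsection{The cluster tree}

Hartigan \cite{hartigan} defined clusters as the connected components of the upper level sets of the density. Ordered by inclusion, they form the \emph{cluster tree}. The tree makes sense for any continuous density, but it does not say to which leaf a point of low density belongs. To decide this, Arias-Castro and Qiao \cite{AQ} project the point onto a slightly higher level set, and repeat until a mode is reached. They give two algorithms, one with a fixed increment in level and one with a fixed step in space.

Such iterated projections are also known in variational analysis, as an instance of Moreau's catching-up scheme \cite{moreau}. Drusvyatskiy, Ioffe and Lewis \cite{DIL} use them to construct curves of near-steepest descent for nonsmooth functions. Their curves are limits along subsequences, which is not enough to define a partition.

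\subsection{The gradient flow}

Fukunaga and Hostetler \cite{FH} group the points whose gradient ascent lines end at the same mode. This partition is the target of the mean-shift algorithm \cite{AMP,chacon}. The main theorems of \cite{AQ} state that, for a $C^2$ Morse density and a point in the basin of a mode, both projection algorithms return that mode when the step is small, and their paths converge to the gradient line; see also \cite{AQmoving,AQunifying}. Consistency has since been proved for a broad family of hill-climbing algorithms \cite{AQhill}, again for twice differentiable Morse densities with bounded Hessian. These proofs apply Gr\"onwall's inequality in a tube around the gradient line, in which the gradient is Lipschitz and does not vanish.

The flow itself needs much less. DiPerna and Lions \cite{DL} and Ambrosio \cite{ambrosio} showed that a Sobolev vector field with controlled divergence has exactly one flow that does not collapse volume. This is so even though individual integral curves of such a field can fail to be unique on a set of positive measure \cite{BCD,kumar}.

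\subsection{Contribution}

We show that the two algorithms of \cite{AQ}, with no modification and no smoothing, select this flow wherever it exists (Theorem~\ref{thm:main}). The result covers every continuous density in the Sobolev space $W^{2,p}$ that vanishes at infinity, with $p>d/2$ if $d\ge3$ and with $p\ge1$ if $d\le2$. It also covers densities whose gradient is unbounded on every ball, for which no tube as above exists. It contains the main theorems of \cite{AQ} as a special case. The range of $p$ is exact (Theorem~\ref{thm:sharp}), and the restriction to lines that do not collapse cannot be removed (Theorem~\ref{thm:collapse}). To our knowledge, the equivalence had not been established for any class of densities with non-Lipschitz gradient.

Several tools come from elsewhere. Pointwise Taylor bounds at the exponent $d/2$, and the approximation of a Sobolev function by a smoother one that agrees with it on a large set, go back to Calder\'on and Zygmund \cite{CZ} and Liu \cite{liu}. Our stability estimate is that of Crippa and De Lellis \cite{CDL}, in the endpoint form due to Jabin \cite{jabin} and Bouchut and Crippa \cite{BC}. The case $p>d$ uses an argument from Caravenna and Crippa \cite{CC}. The main new ingredient is Proposition~\ref{prp:step}. It shows that, outside a set whose volume is negligible compared to the step size, the projection onto a rough level set is unique, respects the tree, and coincides exactly with a bi-Lipschitz map.

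Section~\ref{sec:setting} gives the assumptions and defines the flow. Section~\ref{sec:tree} recalls the algorithms and states the theorems. Section~\ref{sec:discussion} discusses them and adds rates of convergence. All proofs are in Section~\ref{sec:proofs}.

\section{Setting and preliminaries}
\label{sec:setting}

Let $f$ be a density on $\R^d$ and $P$ the corresponding distribution. We write $|\cdot|$ for the Euclidean and operator norms, $\vol$ for Lebesgue measure, $B(x,r)$ for an open ball, and $a^-=\max(-a,0)$. Local spaces refer to the open set $\{f>0\}$. We assume the following throughout.
\begin{itemize}
\item \emph{Continuity.} $f$ is continuous and tends to zero at infinity.
\item \emph{Integrable Hessian.} $f\in W^{2,1}_{\rm loc}$, that is, its distributional derivatives up to order two are locally integrable.
\item \emph{One-sided condition on the Laplacian.} If $d\ge3$, then $(\Delta f)^-\in L^p_{\rm loc}$ for some $p>d/2$.
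\end{itemize}

\begin{remark}
\label{rem:rough}
Let $d\ge2$, let $f_0$ be a normal mixture, let $\chi\in C_c^\infty$, and let $(x_i)$ be a dense sequence of distinct points of $\{\chi\ne0\}$. The density proportional to $f_0(x)+\chi(x)^2\sum_i2^{-i}|x-x_i|^{1/2}$ has a cusp-shaped local minimum at every $x_i$. It nevertheless satisfies the assumptions, and its Laplacian is even bounded below. Indeed, with $r=|x-x_i|$, the function $r^{-3/2}$ is locally integrable, and $\Delta(\chi^2r^{1/2})\ge\frac14\chi^2r^{-3/2}-C|\chi|r^{-1/2}-Cr^{1/2}\ge-C'r^{1/2}$ on the support of $\chi$.
\end{remark}

\subsection{Level sets and cluster tree}

For $t>0$, the sets $\cL_t=\{f=t\}$ and $\cU_t=\{f\ge t\}$ are compact. When $f(x)>0$, we let $\cC(x)$ be the connected component of $\cU_{f(x)}$ containing $x$. A \emph{mode} is a local maximum at which $f>0$. It is \emph{isolated} if one of its neighborhoods contains no other mode.

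\subsection{Gradient lines and gradient flow}

We define $\nabla f(x)$ as the limit of the averages of the weak gradient over $B(x,r)$ as $r\to0$, and as $0$ if there is no limit. A \emph{gradient line} from $x$ is a locally absolutely continuous curve $\gamma_x:[0,\infty)\to\{f>0\}$ with
\[
\gamma_x(0)=x,\qquad \dot\gamma_x(t)=\nabla f(\gamma_x(t))\quad\text{for almost every }t.
\]
A measurable family $(\gamma_x)_{x\in\cA}$ of gradient lines is a \emph{bundle} if, for all $T,\delta>0$, there are $\cZ\subset\cA$ with $P(\cA\setminus\cZ)\le\delta$ and $L<\infty$ such that
\begin{equation}
\label{occupation}
\int_\cZ\int_0^T\psi(\gamma_x(t))\d t\d x\le L\int\psi\qquad\text{for all Borel }\psi\ge0.
\end{equation}
This is a weak form of the condition that defines regular Lagrangian flows \cite{ambrosio}. It implies that almost every line spends no time in a given null set, so the choice of representative of $\nabla f$ is immaterial.

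\begin{lemma}
\label{lem:flow}
Two bundles agree at almost every common starting point. There is a bundle whose domain $\cD$ contains that of every other bundle, up to a null set. For almost every $x\in\cD$,
\begin{equation}
\label{energy}
f(\gamma_x(t))=f(x)+\int_0^t|\nabla f(\gamma_x(s))|^2\d s,\qquad t\ge0.
\end{equation}
If $\Delta f$ is locally bounded below, then $P(\cD)=1$.
\end{lemma}

The lemma follows from standard arguments. We call the maximal bundle the \emph{gradient flow}. The \emph{basin of attraction} of a mode $x_*$ is $\cA_*=\{x\in\cD:\gamma_x(t)\to x_*\text{ as }t\to\infty\}$. If $\nabla f$ is locally Lipschitz, the classical flow is a bundle on $\{f>0\}$. We then use that version, so that $\cA_*$ is the usual basin.

\section{Cluster tree: Successive projections for Sobolev densities}
\label{sec:tree}

\subsection{Moving up the cluster tree}

Here are the algorithms of \cite{AQ}. Both start from a point $q_0=x$ with $f(x)>0$, and we denote the step size of either one by $h$.

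\begin{algorithm}
\label{alg:1}
Given $q_k$, choose a point $q$ of $\cL_{f(q_k)+h}$ nearest to $q_k$. If $q$ exists and belongs to $\cC(q_k)$, set $q_{k+1}=q$. Otherwise stop and output a maximizer of $f$ over $\cC(q_k)$.
\end{algorithm}

\begin{algorithm}
\label{alg:2}
Given $q_k$, choose among the maximizers of $f$ over $\bar B(q_k,h)$ a point $q$ nearest to $q_k$. If $q\ne q_k$, set $q_{k+1}=q$. Otherwise stop and output $q_k$.
\end{algorithm}

A \emph{run} is any sequence of admissible choices. Its \emph{path} is the polygonal line through $q_0,q_1,\dots$ and the output. For $x$ in the basin of $x_*$, set $\err_h(x)=\infty$ if some run from $x$ fails to return $x_*$. Otherwise, let $\err_h(x)$ be the supremum, over all runs from $x$, of the Hausdorff distance between the path and $\gamma_x([0,\infty))$. Probabilities involving $\err_h$ are outer probabilities.

\begin{theorem}
\label{thm:main}
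Let $x_*$ be an isolated mode, with basin $\cA_*$. For either algorithm and every $\delta>0$,
\[
P\{x\in\cA_*:\err_h(x)>\delta\}\longrightarrow0\qquad\text{as }h\to0.
\]
If $f\in W^{2,p}_{\rm loc}$ for some $p>d$, then $\err_h(x)\to0$ for almost every $x\in\cA_*$. If $\nabla f$ is locally Lipschitz, then $\err_h(x)\to0$ for every $x\in\cA_*$.
\end{theorem}

The first assertion is the main one, and the last contains Theorems~3.1 and~3.2 of \cite{AQ}. For the proof, we replace $f$ by a function with Hessian of size $o(1/h)$ that agrees with $f$ outside a set of volume $o(h)$. At each point of agreement, $f$ lies below a tangent paraboloid, and this forces the two functions to have the same projection. We then show that the iterates do not concentrate, so that in $O(1/h)$ steps they are unlikely to meet the exceptional set.

\subsection{The limits of the equivalence}

The condition $p>d/2$ cannot be relaxed, even if it is imposed on the whole Hessian.

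\begin{theorem}
\label{thm:sharp}
Let $d\ge3$. There is a continuous density $f\in W^{2,d/2}(\R^d)$, vanishing at infinity, with the following properties. It has a mode $x_*$ near which it is smooth with negative definite Hessian. The basin of $x_*$ contains a set of positive probability from which, for all sufficiently small $h$, no run of either algorithm returns $x_*$.
\end{theorem}

Theorem~\ref{thm:main} says nothing about points outside $\cD$. No more generous definition of the flow could cover these in general, because the algorithms need not converge.

\begin{theorem}
\label{thm:collapse}
Let $d\ge2$. There is a positive $C^1$ density, vanishing at infinity and belonging to $W^{2,p}_{\rm loc}$ for all $p<\infty$, with the following properties. Its only critical points are two modes and a saddle, near which it is smooth and non-degenerate. For either algorithm, there are a nonempty open set $\cO$ and step sizes $h_n\to0$ such that all runs from $\cO$ return one mode when $n$ is even and the other mode when $n$ is odd.
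\end{theorem}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with Euler's methods}

For smooth $f$, both algorithms are backward Euler schemes with a variable time step \cite{AQ}. Euler-type schemes for Sobolev vector fields are analyzed by Cortopassi \cite{cortopassi} and by Ciampa et al.\ \cite{ciampa}. They use a fixed time step and a bound on the divergence, and they mollify the field, at least when $p\le d$. Those results do not apply here, because Algorithms~\ref{alg:1} and~\ref{alg:2} never evaluate the gradient. Each step solves an optimization problem, whose solution can be dictated by the values of $f$ on a set of arbitrarily small volume. Theorem~\ref{thm:sharp} exploits this difference: the gradient lines in that example are those of a normal mixture, and yet the algorithms fail.

\subsection{Milder assumptions on the density}

We do not know whether the convergence in Theorem~\ref{thm:main} holds almost everywhere under the standing assumptions alone. Nor do we know whether the Hessian can be allowed to be a measure. The exceptional set in our proof would then have volume $O(h)$ at best, rather than $o(h)$.

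\subsection{Bound on the Hausdorff distance}

The rates stated in \cite[Sec.~4.3]{AQ} for smooth densities remain valid in probability.

\begin{proposition}
\label{prp:rate}
Assume in addition that $f\in W^{2,s}_{\rm loc}$ for some $s>1$, and that $f$ is $C^2$ near the mode $x_*$, with negative definite Hessian there. Then, on $\cA_*$, we have $\err_h=O_P(\sqrt h)$ for Algorithm~\ref{alg:1} and $\err_h=O_P(h)$ for Algorithm~\ref{alg:2}.
\end{proposition}

\subsection{Consistency over the entire population}

There are at most countably many isolated modes. Hence, whenever their basins have total probability one, Theorem~\ref{thm:main} gives convergence of the whole partition. Here is a sufficient condition.

\begin{corollary}
\label{cor:all}
Assume that $P(\cD)=1$, which holds if $\Delta f$ is locally bounded below. Let $\Sigma$ be a set of non-degenerate critical points, finitely many in each $\cU_t$, near each of which $f$ is $C^2$. Assume that $|\nabla f|$ is essentially bounded away from zero on compact subsets of $\{f>0\}\setminus\Sigma$. Then almost every line $\gamma_x$ ends at an isolated mode, and the probability that every run from $x$ returns this mode tends to $1$ as $h\to0$.
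\end{corollary}

\section{Technical details}
\label{sec:proofs}

Set $\alpha=2$ for Algorithm~\ref{alg:1} and $\alpha=1$ for Algorithm~\ref{alg:2}. A step from $x$ will correspond to following the flow for a time
\[
\tau(x)=h/|\nabla f(x)|^\alpha .
\]
We write $\avg_B$ for the average over a ball $B$. In Sections~\ref{sec:prelim} and~\ref{sec:step}, the constants $C$ depend only on $d$ and $p$.

\subsection{Preliminaries}
\label{sec:prelim}

\paragraph{Localization}
If $v\in W^{2,1}$ is continuous with compact support, then mollifying and integrating by parts gives $\int|\nabla v|^2\le\|v\|_\infty\|\Delta v\|_1$. Hence $\nabla f\in L^2_{\rm loc}$. Fix a level $a>0$ and put $\cU=\cU_a$. Let $\Theta$ be smooth and convex, equal to zero on $[0,a/4]$, with $\Theta'=1$ on $[a/2,\infty)$. Since
\[
\nabla^2\Theta(f)=\Theta'(f)\nabla^2f+\Theta''(f)\nabla f\nabla f^\top,
\]
the function $\Theta(f)$ is in $W^{2,1}(\R^d)$, and $(\Delta\Theta(f))^-\le(\Delta f)^-$ on its support. Near $\cU$ it differs from $f$ by a constant. It has the same runs from $\cU$, and the same gradient lines inside $\cU$.

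The level $a$ is arbitrary. When dealing with runs and lines in $\cU$, we may and do assume that $f$ is continuous with compact support, that $g:=|\nabla^2f|\in L^1(\R^d)$ and $\nabla f\in L^2(\R^d)$, and, if $d\ge3$, that $\varphi:=(\Delta f)^-\in L^p(\R^d)$ with $d/2<p<\infty$.

\paragraph{Taylor bounds}
Let $M$ be the Hardy--Littlewood maximal operator. Put $m=Mg$ if $d\le2$, and $m=Mg+(M\varphi^p)^{1/p}$ if $d\ge3$. The function $m$ is lower semicontinuous. The weak-type inequality $\vol\{M\psi>\lambda\}\le C\lambda^{-1}\int_{\{\psi>\lambda/2\}}\psi$ gives
\begin{equation}
\label{weak}
\lambda\vol\{m>\lambda\}\to0\qquad\text{as }\lambda\to\infty.
\end{equation}
Define
\[
\ell_x(z)=f(x)+\nabla f(x)\cdot(z-x),\qquad D_x(z)=\sup_{0<s\le1}\frac{|(f-\ell_x)(x+s(z-x))|}{s}.
\]

\begin{lemma}
\label{lem:taylor}
If $m(x)$ and $m(y)$ are finite, then for all $r>0$ and all $z\in\R^d$,
\begin{align}
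|\nabla f(x)-\nabla f(y)|&\le C(m(x)+m(y))|x-y|,\label{lip}\\
\avg_{B(x,r)}D_x&\le Cm(x)r^2,\label{rays}\\
f(z)&\le\ell_x(z)+Cm(x)|z-x|^2.\label{parab}
\end{align}
\end{lemma}

\begin{proof}
Applying Poincar\'e's inequality on the balls $B(x,2^{-i}r)$ and summing over $i\ge0$, we find that the averages defining $\nabla f(x)$ converge and that
\begin{equation}
\label{poincare}
\avg_{B(x,r)}|\nabla f-\nabla f(x)|\le Cm(x)r.
\end{equation}
Using this at $x$ and $y$ with $r=2|x-y|$ gives \eqref{lip}. Next, $f$ is continuous, and it is locally absolutely continuous on almost every open ray from $x$. So for almost every $z$,
\[
D_x(z)\le|z-x|\int_0^1|\nabla f(x+s(z-x))-\nabla f(x)|\,\frac{{\rm d}s}s.
\]
Averaging over $z\in B(x,r)$ and using \eqref{poincare} at radius $sr$ gives \eqref{rays}.

For \eqref{parab}, put $v=f-\ell_x$, $r=|z-x|$ and $B=B(z,r)\subset B(x,2r)$. Since $|v|\le D_x$, we have $\avg_B|v|\le Cm(x)r^2$. If $d\le2$, the embedding $W^{2,1}(B)\subset L^\infty(B)$ and scaling give $|v(z)|\le C\avg_B|v|+Cr^2\avg_Bg$. If $d\ge3$, Green's formula gives, for smooth $v$,
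\[
v(z)\le\avg_Bv+C\int_B|w-z|^{2-d}(\Delta v)^-(w)\d w
\le\avg_Bv+Cr^2\Big(\avg_B\,[(\Delta v)^-]^p\Big)^{1/p}.
\]
The last step is H\"older's inequality, and it is where $p>d/2$ is used. The bound extends to our continuous $v$ by mollification. In both cases \eqref{parab} follows.
\end{proof}

\paragraph{Stability}
Let $\cZ\subset\cU$ and $\sigma:\cZ\to[0,\infty)$ be measurable. A \emph{$(\delta,L)$-solution} is a pair of measurable families of curves $Q_x,\bar Q_x$ on $[0,\sigma(x)]$, $x\in\cZ$, with the following properties. The curve $Q_x$ is absolutely continuous and starts at $x$, the curve $\bar Q_x$ takes values in $\cU$, we have $|Q_x-\bar Q_x|\le\delta$, and
\[
\int_\cZ\int_0^\sigma|\dot Q_x-\nabla f(\bar Q_x)|\d t\d x\le\delta,\qquad
\int_\cZ\int_0^\sigma\psi(\bar Q_x)\d t\d x\le L\int\psi\quad\text{for all Borel }\psi\ge0.
\]
The next lemma is the logarithmic estimate of \cite{CDL,jabin,BC}.

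\begin{lemma}
\label{lem:stable}
Fix $L,r>0$. For two $(\delta,L)$-solutions $(Q,\bar Q)$ and $(Q',\bar Q')$ with the same $\cZ$ and $\sigma$, the volume of $\{x\in\cZ:\sup_{[0,\sigma]}|Q_x-Q'_x|>r\}$ tends to zero as $\delta\to0$, uniformly in $\cZ$, $\sigma$ and the solutions.
\end{lemma}

\begin{proof}
Let $\psi_\delta=\min(Cm,2\delta^{-2})+2|\nabla f|^2$, with $C$ as in \eqref{lip}. For all $y,z$,
\[
\frac{|\nabla f(y)-\nabla f(z)|}{\delta+|y-z|}\le\psi_\delta(y)+\psi_\delta(z).
\]
This follows from \eqref{lip} if both gradients have norm at most $1/\delta$. Otherwise the left-hand side is at most twice the larger squared norm. By \eqref{weak} and the layer-cake formula, $\int_\cU\psi_\delta=o(\log(1/\delta))$.

Let $e=|Q_x-Q'_x|$, so that $\delta+|\bar Q_x-\bar Q'_x|\le3(\delta+e)$. Differentiating $\log(1+e/\delta)$ in time and integrating gives
\[
\int_\cZ\sup_{[0,\sigma]}\log(1+e/\delta)\d x\le2+6L\int_\cU\psi_\delta .
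\]
Markov's inequality at the level $\log(1+r/\delta)$ concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Each arc $\gamma_x([0,T])$ lies in some $\cU_a$. It is thus enough to work on a set $\cZ$ where \eqref{occupation} holds and these arcs lie in $\cU$. There, $(\gamma,\gamma)$ is a $(\delta,L)$-solution for every $\delta$, and Lemma~\ref{lem:stable} gives uniqueness. A countable union of bundles with disjoint domains is a bundle. So the supremum of $P(\cA)$ over all bundles is attained, and a bundle attaining it is maximal.

For \eqref{energy}, apply the chain rule to mollifications $f_n$ of $f$. We have $f_n\to f$ uniformly and $\nabla f_n\cdot\nabla f\to|\nabla f|^2$ in $L^1$, and \eqref{occupation} lets us pass to the limit.

For the last claim we use the existence theorem of DiPerna--Lions theory; see \cite{AC,BC}. It states that a compactly supported field in $W^{1,1}\cap L^2$ with divergence at least $-\kappa$ has a flow, defined from almost every point, whose time-$t$ map pushes $\vol$ forward to a measure at most $e^{\kappa t}\vol$. Apply it to $\nabla\Theta(f)$. By \eqref{energy} for $\Theta(f)$, the lines starting in $\cU$ stay in $\cU$. They therefore form a bundle for $f$.
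\end{proof}

\paragraph{Two elementary facts about the algorithms}

\begin{lemma}
\label{lem:trap}
Let $x_*$ be an isolated mode. For every small $r>0$ there is an open set $\cW$, with $x_*\in\cW\subset B(x_*,r)$, such that for $h<r$ any run with a vertex in $\cW$ has all later vertices in $\cW$ and returns $x_*$.
\end{lemma}

\begin{proof}
Take $r$ so small that $0<f\le f(x_*)$ on $B(x_*,3r)$ and this ball contains no other mode. Then $x_*$ is the only maximizer in the ball, so $s:=\max\{f(z):r\le|z-x_*|\le2r\}<f(x_*)$. For $s\le t<f(x_*)$ let $\cW_t=\{f>t\}\cap B(x_*,r)$, and set $\cW=\cW_s$. Every component of $\cW_t$ has $f\le t$ on its boundary, and so contains a mode. Hence $\cW_t$ is connected and contains $x_*$.

A point $q\in\cW\setminus\{x_*\}$ is not a mode, so it lies in the closure of $\cW_{f(q)}$. It follows that $x_*\in\cC(q)\subset\cW$ for all $q\in\cW$. This settles Algorithm~\ref{alg:1}.

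A step of Algorithm~\ref{alg:2} from $\cW$ stays in $B(x_*,2r)$ and strictly increases $f$, so it stays in $\cW$. Also $|q_i-q_k|>h$ whenever $i\ge k+2$, because $f(q_i)>f(q_{k+1})$. The run is therefore finite. It ends at a mode, which must be $x_*$.
\end{proof}

\begin{lemma}
\label{lem:C1}
Let $f$ be $C^1$ near a compact set $\cK\subset\{f>0\}$ on which $\nabla f\ne0$. For small $h$, neither algorithm stops at a point $q\in\cK$. Any next point $q'$ maximizes $f$ over $\bar B(q,|q'-q|)$, and $q'=q+\theta\nabla f(q')$ with $\theta=(1+o(1))\tau(q)$, uniformly over $\cK$.
\end{lemma}

\begin{proof}
For Algorithm~\ref{alg:1} we have $f(q+2\tau(q)\nabla f(q))>f(q)+h$. So in both cases $|q'-q|=O(h)$, and within this distance of $q$ we have $\nabla f=\nabla f(q)+o(1)$. The maximizing property follows from the definitions and the continuity of $f$. The Lagrange condition gives $q'-q=\theta\nabla f(q')$ with $\theta>0$. The value of $\theta$ comes from $f(q')-f(q)=h$ or from $|q'-q|=h$. Finally, $f$ increases along $[q,q']$, so $q'\in\cC(q)$.
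\end{proof}

\subsection{One step of the algorithms}
\label{sec:step}

\begin{proposition}
\label{prp:step}
There is a constant $C_0$, depending only on $d$, with the following property. Fix $\nu\in(0,1)$. For small $h$ there are a Borel set $\cG_h\subset\{|\nabla f|>\nu\}$, a Borel map $S:\cG_h\to\R^d$ and a Borel function $j_h\ge0$ such that
\begin{equation}
\label{small}
\vol(\{|\nabla f|>\nu\}\setminus\cG_h)=o(h),\qquad\|j_h-C_0g\|_{L^1}\to0,
\end{equation}
and the following hold, where $\tau$ and $j_h$ are evaluated at $x\in\cG_h$.
\begin{enumerate}
\item[(a)] The algorithm does not stop at $x$, and its only possible next point is $S(x)$.
\item[(b)] $|S(x)-x|\le2\tau|\nabla f(x)|$ and $|S(x)-x-\tau\nabla f(x)|\le\tau^2j_h|\nabla f(x)|$.
\item[(c)] $e^{-\tau j_h}\le|\nabla f(S(x))|/|\nabla f(x)|\le e^{\tau j_h}$.
\item[(d)] $\int_{\cG_h}\psi(S(x))\,e^{-\tau j_h}\d x\le\int\psi$ for all Borel $\psi\ge0$.
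\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a smoother function.}
By \eqref{weak} we can choose $\lambda=\lambda_h\to\infty$ such that $h\lambda\to0$ and the closed set $\cE=\{m\le\lambda\}$ satisfies $\vol(\cE^c)=o(h)$. For example, with $\omega_h=\sup\{s\vol\{m>s\}:s\ge h^{-1/2}\}$, take $\lambda=\max(h^{-1/2},\sqrt{\omega_h}/h)$.

For $x,y\in\cE$, inequality \eqref{lip}, together with \eqref{parab} at both $x$ and $y$, gives
\[
|\nabla f(x)-\nabla f(y)|\le C\lambda|x-y|,\qquad|f(y)-\ell_x(y)|\le C\lambda|x-y|^2.
\]
Under these two conditions, the Whitney--Glaeser extension theorem \cite{glaeser,ALM} provides $u\in C^1(\R^d)$ with $C\lambda$-Lipschitz gradient such that $u=f$ and $\nabla u=\nabla f$ on $\cE$. By locality of weak derivatives, $\nabla^2u=\nabla^2f$ almost everywhere on $\cE$. Hence
\begin{equation}
\label{hessian}
\|\nabla^2u-\nabla^2f\|_{L^1}\le C\lambda\vol(\cE^c)+\int_{\cE^c}g\longrightarrow0.
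\end{equation}

\emph{Step 2: the map $S$.}
Let $\Omega=\{|\nabla u|>\nu\}$. For $x\in\Omega$ write $v=\nabla u(x)$, $\tau=h/|v|^\alpha$ and $\rho(x)=2\tau|v|\le2h/\nu$. On $\cE$, this agrees with the earlier definition of $\tau$. Note that $\lambda\tau\le\lambda h/\nu^2\to0$. All $o(\cdot)$ terms below are uniform in $x\in\Omega$. Define
\[
\Phi(v_1,v_2)=\frac{v_1}{v_1\cdot v_2}\quad\text{for Algorithm~\ref{alg:1}},\qquad
\Phi(v_1,v_2)=\frac{v_1}{|v_1|}\quad\text{for Algorithm~\ref{alg:2}}.
\]
Then $h\Phi(v,v)=\tau v$. By homogeneity, on the convex set $\bar B(v,|v|/10)^2$ we have
\begin{equation}
\label{Phi}
h|\Phi|\le\rho(x),\qquad h|D\Phi|\le C_1\tau,
\end{equation}
with $C_1$ an absolute constant. On $\bar B(x,5\rho(x))$ we have $|\nabla u-v|\le C\lambda\tau|v|=o(|v|)$. So the right-hand side of
\begin{equation}
\label{fixed}
y=x+h\,\Phi\Big(\nabla u(y),\int_0^1\nabla u(x+s(y-x))\d s\Big),
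\end{equation}
as a function of $y$, maps $\bar B(x,\rho(x))$ into itself with Lipschitz constant $C\lambda\tau=o(1)$. Let $y=S(x)$ be its fixed point. By construction,
\begin{equation}
\label{implicit}
y-x=\theta\nabla u(y),\qquad\theta=(1+o(1))\tau,\qquad\nabla u(y)=v+o(|v|).
\end{equation}
For Algorithm~\ref{alg:2}, $|y-x|=h$. For Algorithm~\ref{alg:1}, taking the inner product of $y-x$ with the integral in \eqref{fixed} gives $u(y)-u(x)=h$.

We claim that $V(x):=S(x)-x$ is $\frac12$-Lipschitz on $\Omega$. Take $x,x'\in\Omega$ with $\rho(x')\le\rho(x)$. If $|x-x'|>4\rho(x)$, then $|V(x)-V(x')|\le2\rho(x)\le\frac12|x-x'|$. Otherwise $x'$, $S(x)$ and $S(x')$ lie in $\bar B(x,5\rho(x))$, and \eqref{Phi} and \eqref{fixed} give
\[
|V(x)-V(x')|\le C\lambda\tau\big(|x-x'|+|V(x)-V(x')|\big).
\]
This proves the claim for small $h$. Consequently, for $0\le s\le1$, the map $S_s(x)=x+sV(x)$ is injective with a $2$-Lipschitz inverse, and
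\begin{equation}
\label{bilip}
\int_\Omega\psi\circ S_s\le2^d\int\psi\qquad\text{for all Borel }\psi\ge0.
\end{equation}

\emph{Step 3: the estimates.}
For $x\in\Omega$ put
\[
k_h(x)=\tfrac12|\nabla^2u(S(x))|+\tfrac12\int_0^1|\nabla^2u(S_s(x))|\d s,
\]
and put $k_h=g$ outside $\Omega$. For any continuous $\tilde g$ with compact support, \eqref{bilip} gives
\[
\int_\Omega\big||\nabla^2u|\circ S_s-g\big|\le2^d\big\||\nabla^2u|-\tilde g\big\|_{L^1}+\int_\Omega|\tilde g\circ S_s-\tilde g|+\|\tilde g-g\|_{L^1}.
\]
The middle term tends to zero uniformly in $s$, since $|V|\le2h/\nu$. Using \eqref{hessian} and then letting $\tilde g\to g$, we obtain $k_h\to g$ in $L^1$.

By Rademacher's theorem, \eqref{bilip} and Fubini's theorem, almost every $x\in\Omega$ has the following properties: $S$ is differentiable at $x$, and $\nabla u$ is differentiable at $S(x)$ and at $S_s(x)$ for almost every $s$. At such a point, integrating along $[x,S(x)]$ and differentiating \eqref{fixed} give, respectively,
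\begin{equation}
\label{kh}
\sup_s|\nabla u(S_s(x))-v|\le4\tau|v|k_h(x),\qquad|DV(x)|\le C_2\tau k_h(x),
\end{equation}
with $C_2$ an absolute constant. Let $\cG_h$ be the set of $x\in\Omega\cap\cE$ with $S(x)\in\cE$, less a Borel null set outside which \eqref{kh} holds. By \eqref{bilip},
\[
\vol(\{|\nabla f|>\nu\}\setminus\cG_h)\le(1+2^d)\vol(\cE^c)=o(h).
\]
Set $j_h=C_0k_h$, with $C_0$ large in terms of $d$, $C_1$ and $C_2$. Then \eqref{small} holds. Part (b) follows from \eqref{Phi}, \eqref{fixed} and the first bound in \eqref{kh}. Part (c) follows from the same bound, since the ratio in (c) is $1+o(1)$. As $|DV|\le\frac12$,
\[
|\det DS|\ge(1-|DV|)^d\ge e^{-2d|DV|}\ge e^{-\tau j_h},
\]
and (d) follows from the change of variables formula for the injective Lipschitz map $S$.

\emph{Step 4: $S(x)$ is the projection for $f$.}
Let $x\in\cG_h$ and $y=S(x)$. Both points are in $\cE$, so $y-x=\theta\nabla f(y)$. If $|z-x|\le|y-x|$, then $2(z-y)\cdot(y-x)\le-|z-y|^2$. Inequality \eqref{parab} at $y$ then gives
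\[
f(z)\le f(y)-\Big(\frac1{2\theta}-C\lambda\Big)|z-y|^2.
\]
Since $\lambda\theta=o(1)$, the point $y$ is the only maximizer of $f$ over $\bar B(x,|y-x|)$. For Algorithm~\ref{alg:2}, this ball has radius $h$, and (a) is proved. For Algorithm~\ref{alg:1}, $f(y)-f(x)=u(y)-u(x)=h$, so $y$ is the unique point of $\cL_{f(x)+h}$ nearest to $x$.

\emph{Step 5: Algorithm~\ref{alg:1} accepts the projection.}
It remains to show that $y\in\cC(x)$. The segment $[x,y]$ might leave $\cU_{f(x)}$, so we use a broken line. By \eqref{rays} at $x$ and at $y$, there is a point $z$ within $|y-x|/8$ of $(x+y)/2$ such that
\[
D_x(z)+D_y(z)\le C\lambda|y-x|^2=o(h).
\]
By \eqref{implicit} and $\tau|v|^2=h$, we have $\nabla f(x)\cdot(z-x)\ge\frac38h-o(h)$ and $\nabla f(y)\cdot(z-y)\ge-\frac58h-o(h)$. So for $0\le s\le1$,
\begin{align*}
f(x+s(z-x))&\ge f(x)+s\big(\tfrac38h-o(h)\big)\ge f(x),\\
f(y+s(z-y))&\ge f(x)+h-s\big(\tfrac58h+o(h)\big)\ge f(x).
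\end{align*}
Thus $[x,z]\cup[z,y]\subset\cU_{f(x)}$, and $y\in\cC(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a small $r>0$ and take $\cW$ from Lemma~\ref{lem:trap}. The constant curves on $\{\nabla f=0,\ f>0\}$ form a bundle. So by Lemma~\ref{lem:flow}, $\nabla f(x)\ne0$ for almost every $x\in\cA_*$. Also, by \eqref{occupation}, the Hessian is integrable over bounded time intervals along almost every line. After discarding a part of $\cA_*$ of arbitrarily small probability, we are left with a set $\cZ$ contained in some $\cU=\cU_a$, and with constants $T,L,\Lambda$ and $\nu_0\in(0,1)$, such that \eqref{occupation} holds and every $x\in\cZ$ satisfies \eqref{energy} and
\begin{equation}
\label{Z}
\gamma_x([T,\infty))\subset\cW,\qquad\nu_0<|\nabla f(x)|<1/\nu_0,\qquad C_0\int_0^Tg(\gamma_x(t))\d t\le\Lambda-1.
\end{equation}
We apply Proposition~\ref{prp:step} with $\nu=\nu_0e^{-\Lambda}$. There is no circularity, because $C_0$ does not depend on $\nu$. From here on, constants may depend on all these quantities, but not on $h$.

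\subsubsection{Convergence up to time $T$}

Let $x\in\cZ$. As long as $q_0,\dots,q_{k-1}\in\cG_h$, every run from $x$ has the same vertex $q_k=S^k(x)$, and we set
\[
s_k=\sum_{i<k}\tau(q_i),\qquad A_k=\sum_{i<k}\tau(q_i)j_h(q_i).
\]
Let $K=K(x)$ be the first $k$ for which $s_k\ge T$, or $A_k>\Lambda$, or $q_k\notin\cG_h$.

If $k\le K$ and $A_k\le\Lambda$, then (c) gives $\nu<|\nabla f(q_k)|<1/\nu$, so that $\nu^2h\le\tau(q_k)\le h/\nu^2$. In particular, $K\le N:=1+T/(\nu^2h)$. Applying (d) $k$ times gives $\int_{\{K\ge k\}}\psi(q_k)e^{-A_k}\d x\le\int\psi$, and hence
\begin{equation}
\label{density}
\int_{\{K\ge k,\ A_k\le\Lambda\}}\psi(q_k)\d x\le e^\Lambda\int\psi.
\end{equation}

Put $\sigma=\min(s_K,T)$. Let $Q_x$ be the piecewise linear curve with $Q_x(s_k)=q_k$, and let $\bar Q_x(t)=q_k$ for the largest $k\le K$ with $s_k\le t$. Summing \eqref{density} over $k$ gives
\begin{equation}
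\label{occ2}
\int_\cZ\int_0^\sigma\psi(\bar Q_x)\d t\d x\le N\frac h{\nu^2}\,e^\Lambda\int\psi\le L'\int\psi,
\end{equation}
where $L'\ge L$ does not depend on $h$. By (b),
\begin{equation}
\label{consistent}
|Q_x-\bar Q_x|\le Ch,\qquad|\dot Q_x-\nabla f(\bar Q_x)|\le Ch\,j_h(\bar Q_x).
\end{equation}
Since $j_h$ is bounded in $L^1$, the pair $(Q,\bar Q)$ is a $(Ch,L')$-solution. So is $(\gamma,\gamma)$. Lemma~\ref{lem:stable} yields
\begin{equation}
\label{conv}
\sup_{[0,\sigma]}|Q_x-\gamma_x|\longrightarrow0\quad\text{in measure on }\cZ.
\end{equation}

We now show that $\vol\{\sigma<T\}\to0$. If $\sigma<T$, there are two cases.

\emph{First case: $A_K\le\Lambda$ and $q_K\notin\cG_h$.} Then $q_K\in\{|\nabla f|>\nu\}\setminus\cG_h$. By \eqref{density} and \eqref{small}, the set of such $x$ has volume at most $(N+1)e^\Lambda o(h)=o(1)$.

\emph{Second case: $A_K>\Lambda$.} Here $A_K=\int_0^\sigma j_h(\bar Q_x)\d t$. So \eqref{Z} implies that
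\[
J(x):=\int_0^\sigma|j_h(\bar Q_x)-C_0g(\gamma_x)|\d t
\]
exceeds $1$. For any continuous $\tilde g$ with compact support, \eqref{occupation} and \eqref{occ2} give
\[
\int_\cZ J\le L'\|j_h-\tilde g\|_{L^1}+L\|C_0g-\tilde g\|_{L^1}+\int_\cZ\int_0^\sigma|\tilde g(\bar Q_x)-\tilde g(\gamma_x)|\d t\d x.
\]
The last term tends to zero by \eqref{consistent}, \eqref{conv} and bounded convergence. Using \eqref{small} and then letting $\tilde g\to C_0g$, we get $\int_\cZ J\to0$. So this case also occurs on a set of volume $o(1)$.

\subsubsection{Algorithm returns $x_*$}
\label{sec:returns}

The set $\cW$ is open and contains $\gamma_x(T)$. Hence, outside a subset of $\cZ$ of volume $o(1)$, we have $\sigma=T$, $\sup_{[0,T]}|Q_x-\gamma_x|\le r$ and $\bar Q_x(T)\in\cW$. For such $x$, Lemma~\ref{lem:trap} shows that every run returns $x_*$. Its path beyond the vertex $\bar Q_x(T)$ lies in the convex set $B(x_*,r)$, and so does $\gamma_x([T,\infty))$. Therefore $\err_h(x)\le2r$. The density is bounded, and both $r$ and $P(\cA_*\setminus\cZ)$ are arbitrarily small. This proves the first assertion of the theorem.

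\subsubsection{Pointwise convergence}

If $f\in W^{2,p}$ with $p>d$, then $f$ is $C^1$, and Morrey's inequality gives
\[
|\nabla f(y)-\nabla f(z)|\le C(Mg^p(z))^{1/p}|y-z|\qquad\text{for all }y,z.
\]
The function $(Mg^p)^{1/p}$ is in weak $L^p$, so it is integrable on $\cU$. By \eqref{occupation}, for almost every $x\in\cA_*$ there is a locally integrable function $\mu_x$ such that
\begin{equation}
\label{onesided}
|\nabla f(y)-\nabla f(\gamma_x(t))|\le\mu_x(t)|y-\gamma_x(t)|\qquad\text{for all $y$ and almost every $t$}.
\end{equation}
If $\nabla f$ is Lipschitz, this holds for every $x$.

Fix $x\in\cA_*$ satisfying \eqref{onesided}. If $x=x_*$, Lemma~\ref{lem:trap} applies directly. Otherwise, choose $T$ with $\gamma_x([T,\infty))\subset\cW$. The arc $\gamma_x([0,T])$ contains no critical point $y$, since \eqref{onesided} and Gr\"onwall's inequality would then give $\gamma_x\equiv y$. So Lemma~\ref{lem:C1} applies on a compact neighborhood $\cK$ of the arc. Parametrize the path $Q$ of any run so that each step lasts the time $\theta$ of that lemma. While the vertices are in $\cK$, we have $\dot Q=\nabla f(Q)+o(1)$, and $e=|Q-\gamma_x|$ satisfies $\dot e\le\mu_xe+o(1)$. By Gr\"onwall's inequality, the run stays in $\cK$ up to time $T$ and $\sup_{[0,T]}e\to0$. We conclude as in Section~\ref{sec:returns}. This completes the proof of Theorem~\ref{thm:main}. \qed

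\subsubsection{Bound on the Hausdorff distance}

We prove Proposition~\ref{prp:rate}, keeping the notation above. Since $g\in L^s$ near $\cU$, the function $m$ is now integrable on $\cU$. By \eqref{lip} and \eqref{consistent}, the error $e=|Q_x-\gamma_x|$ satisfies
\[
\dot e\le Ch\,j_h(\bar Q_x)+C\big(m(\bar Q_x)+m(\gamma_x)\big)(e+h)\qquad\text{on }[0,\sigma].
\]
By \eqref{occupation} and \eqref{occ2}, the time integrals of $j_h(\bar Q_x)$, $m(\bar Q_x)$ and $m(\gamma_x)$ are bounded in $L^1(\cZ)$. Gr\"onwall's inequality gives $\sup_{[0,\sigma]}e=O_P(h)$ on $\cZ$.

It remains to treat the path beyond the vertex $\bar Q_x(T)\in\cW$. Take $r$ so small that $-\kappa I\preceq\nabla^2f\preceq-\mu I$ on $B(x_*,3r)$, with $\mu>0$. Put $r_h=\sqrt{2h/\mu}$ for Algorithm~\ref{alg:1} and $r_h=h$ for Algorithm~\ref{alg:2}.

All remaining segments have length at most $r_h$. This is clear for Algorithm~\ref{alg:2}. For Algorithm~\ref{alg:1}, moving from $q\in\cW$ toward $x_*$ by a distance $l\le|q-x_*|$ increases $f$ by at least $\mu l^2/2$. If $f(q)+h\le f(x_*)$, the projection is thus within $r_h$ of $q$, and it is accepted by concavity. Otherwise the run stops, and $|q-x_*|\le r_h$.

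Every remaining step that does not end at $x_*$ has the form $q'=q+\theta\nabla f(q')$ with $\theta>0$, by the Lagrange condition. Let such a step last a time $\theta$. The resulting curve $Q$ satisfies $|\dot Q-\nabla f(Q)|\le\kappa r_h$. By strong concavity, $e(t)=|Q(t)-\gamma_x(T+t)|$ satisfies $\dot e\le-\mu e+\kappa r_h$, so that $e\le e(0)+\kappa r_h/\mu$. At the last vertex before $x_*$, both curves are within $O(e(0)+r_h)$ of $x_*$, and $|\gamma_x-x_*|$ decreases from then on. Since $e(0)=O_P(h)$, we obtain $\err_h=O_P(r_h)$. \qed

\subsubsection{The entire population}

We prove Corollary~\ref{cor:all}. Almost every line stays in some $\cU_a$ and, by \eqref{energy}, satisfies $\int_0^\infty|\dot\gamma_x|^2<\infty$. For any $r>0$, its speed is essentially bounded below while it is at distance at least $r$ from the finite set $\Sigma\cap\cU_a$. It therefore spends finite time and covers finite length there. As $r$ is arbitrary, the line converges to a point of $\Sigma$.

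If that point is a mode, it is isolated, being non-degenerate. If not, the stable manifold theorem places the line, from some time on, in a local stable manifold of dimension less than $d$. These countably many manifolds form a null set, in which almost every line spends no time. So the basins of the isolated modes have total probability one, and we apply Theorem~\ref{thm:main} to each of them. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Multiplying $f$ by a constant only rescales time and, in Algorithm~\ref{alg:1}, the step size. We therefore ignore normalization here and in the next section.

\subsubsection{The density}

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $R$, the function $\chi_R(z)=\chi(\log|z|/\log R)$ is smooth, supported in $\bar B(0,R)$, and equal to $1$ near $0$. Its Hessian is supported in $\{R^2\le|z|\le R\}$ and bounded by $C/(|z|^2|\log R|)$. Since $d\ge3$,
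\[
\int|\nabla^2\chi_R|^{d/2}\le C|\log R|^{1-d/2}\to0,
\]
and so $\chi_R\to0$ in $W^{2,d/2}$ as $R\to0$.

Let $f_0$ be a mixture of two well-separated normal densities with identity covariance and unequal weights, and let $\kappa$ be its Lipschitz constant. It has non-degenerate modes $x_*$ and $x_{**}$ with $f_0(x_*)<f_0(x_{**})$. Fix a regular value $\bar t>0$ so small that both modes lie in the same component of $\{f_0\ge\bar t\}$. Let $\cV$ be the nonempty open set of points of $\{f_0<\bar t/2\}$ that the flow of $f_0$ takes to $x_*$.

For $n\ge n_0$, with $n_0$ large, put
\[
\bar t_n=\bar t-2^{-n},\qquad\cB_n=\{|f_0-\bar t_n|\le2\cdot8^{-n}\}.
\]
Choose a finite set $Y_n\subset\cB_n$ that has a point within $16^{-n}$ of every point of $\cB_n$, and define
\[
f=f_0+\sum_{n\ge n_0}4^{-n}\sum_{y\in Y_n}\chi_{R_n}(\cdot-y).
\]
We call $\bar B(y,R_n)$, $y\in Y_n$, the balls of generation $n$. The radii $R_n\le16^{-n}$ are taken so small that:
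\begin{itemize}
\item all the balls are pairwise disjoint;
\item the series converges in $W^{2,d/2}$;
\item the set $\cV'$ of points of $\cV$ whose $f_0$-line avoids all the balls has positive volume.
\end{itemize}
The last requirement can be met because, as $R_n\to0$, the set of points of $\cV$ whose line meets generation $n$ decreases to a subset of finitely many orbits, which is null.

The function $f$ is continuous, and it equals $f_0$ outside the interiors of the balls. The balls all lie in $\{\bar t/2<f_0<\bar t\}$. Since $\nabla f=\nabla f_0$ almost everywhere outside the balls, the $f_0$-lines from almost all of $\cV'$ form a bundle for $f$. So $\cV'$ lies in the basin of $x_*$, up to a null set.

\subsubsection{Algorithm does not return $x_*$}

Let $8^{-n-1}<h\le8^{-n}$ with $n\ge n_0$, and suppose that a run from $\cV$ returns $x_*$. Note that $f\ge\bar t_n+\frac12 4^{-n}$ on $Y_n$.

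\paragraph{Algorithm~\ref{alg:2}}
The path crosses $\{f_0=\bar t_n\}$, so some vertex is within $h/2+16^{-n}\le h$ of $Y_n$. All later vertices then satisfy $f\ge\bar t_n+\frac12 4^{-n}$. On the other hand, a point within $h$ of a ball of generation $n$, but in no such ball, satisfies $f=f_0\le\bar t_n+C8^{-n}$. By induction, all later vertices lie in balls of generation $n$. The run cannot reach $x_*$.

\paragraph{Algorithm~\ref{alg:1}}
Write $t_i=f(q_i)$. The clusters $\cC(q_i)$ are nested and all contain $x_*$. The last one cannot contain $x_{**}$, so its level exceeds $\bar t$. Hence there are vertices $q_k,q_{k+1}$ with $\bar t_n\le t_k<\bar t_n+h$. We claim that
\begin{equation}
\label{band}
t_i-2\kappa R_n\le f_0(q_i)\le t_i,\qquad i=k,k+1.
\end{equation}
The upper bound holds because $f_0\le f$. The lower bound is clear if $q_i$ lies in no ball. If it lies in a ball, the connected set $\cC(q_i)$ meets the boundary of that ball, at a point where $f_0=f\ge t_i$. So $f_0$ takes the value $t_i$ on the ball. The ball is then of generation $n$, and \eqref{band} follows.

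By \eqref{band}, $q_k\in\cB_n$. So $q_k$ is within $16^{-n}$ of a point of $Y_n$, where $f>t_{k+1}$, and hence $|q_{k+1}-q_k|\le16^{-n}$. Together with \eqref{band}, this gives $h=t_{k+1}-t_k\le3\kappa16^{-n}$, which is false when $n_0$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:collapse}}

\subsubsection{The density}

Write points as $(\xi,y,z)\in\R\times\R\times\R^{d-2}$, and let
\[
F_0=-\tfrac12\xi^2+\tfrac12y^2-\tfrac14y^4-\tfrac12|z|^2,\qquad F=F_0-\chi_1(\xi)w(y)+\chi_2(\xi)v(y).
\]
The cutoffs $\chi_1,\chi_2$ are smooth with values in $[0,1]$. They are supported in $[-7,-4]$ and $[-4,-1]$, and equal to $1$ on $[-6,-5]$ and $[-3,-2]$, respectively. The function $w$ is even, nondecreasing on $[0,\infty)$, smooth away from $0$, small in $C^1(\R)$, and satisfies $w'(y)=y\log^2|y|$ near $0$. Finally, let $\beta$ be smooth and supported in $[1,3]$, with $0\le\beta\le1=\beta(2)$. For a small $h_1>0$, set
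\[
a_n=\exp(-h_n^{-1/2}),\qquad h_{n+1}=a_n^2,\qquad v(y)=\sum_{n\ge1}\frac{a_n^2}{h_n^2}\,\beta\Big(\frac{(-1)^ny}{a_n}\Big).
\]
Then $v$ is small in $C^1(\R)$, and $v,w\in W^{2,p}_{\rm loc}$ for all $p<\infty$. The ridge $w$ will squeeze the runs against $\{y=0\}$. The $n$th bump of $v$ will then pull them to one side when the step size is $h_n$.

As $v$ and $w$ are small, $\partial_\xi F\ge\frac12$ on $\{\xi\le-\frac12\}$. The critical points of $F$ are thus the saddle $0$ and the modes $(0,\pm1,0)$. Let $f=\Theta(F)$, where $\Theta$ is smooth, $\Theta'>0$, $\Theta(t)=e^t$ for $t\le-200$, and $\Theta'=1$ on $[-100,\infty)$. Then $f$ is integrable and has the stated regularity. It has the same runs as $F$ from
\[
\cO=\{-9<\xi<-8,\ 0<y<y_0,\ |z|<\tfrac1{10}\},
\]
where $y_0$ is a small constant chosen below.

\subsubsection{The runs}

Take $h=h_n$ and $a=a_n$ with $n$ large, and consider a run $q_k=(\xi_k,y_k,z_k)$ from $\cO$. Below, $c$ and $C$ are positive constants that depend neither on $n$ nor on $y_0$. Lemma~\ref{lem:C1} applies on the box $\{-9\le\xi\le-\frac12,\ |y|\le1,\ |z|\le1\}$. While $q_{k-1}$ is in the box, $q_k=q_{k-1}+\theta_k\nabla F(q_k)$, and both $\theta_k$ and $\xi_k-\xi_{k-1}$ lie in $[ch,Ch]$. There are thus $O(1/h)$ such steps. During them $|z_k|$ does not increase, and
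\begin{equation}
\label{y}
y_{k-1}=y_k\big(1-\theta_k(1-y_k^2)\big)+\theta_k\chi_1(\xi_k)w'(y_k)-\theta_k\chi_2(\xi_k)v'(y_k).
\end{equation}

\paragraph{The ridge}
While $\xi_k\le-4$, equation \eqref{y} gives $0<y_k\le(1+Ch)y_{k-1}$, so that $y_k\le Cy_0$. Put $u_k=\log(1/y_k)$. There are at least $c/h$ consecutive steps with $\xi_k\in[-6,-5]$. For these, $y_{k-1}/y_k\ge1+chu_k^2$, and so
\[
u_k-u_{k-1}\ge c\min(1,hu_k^2).
\]
Such a step with $hu_k^2\le1$ decreases $1/u$ by at least $ch$. Since $1/u_k\le1/\log(1/(Cy_0))$, at most half of these steps are of this kind if $y_0$ is small. Each of the others increases $u$ by at least $c$. At the last vertex with $\xi_k\le-4$, we therefore have $|y_k|\le Ce^{-c/h}\le a^2$.

\paragraph{The bumps}
Now consider the steps up to the first vertex with $\xi_k>-\frac12$. Replace $y$ by $(-1)^ny$, so that the $n$th bump is supported in $[a,3a]$. The earlier bumps are supported in $\{|y|\ge\sqrt h\}$. On the later ones, $|v|$ and $|v'|$ are at most $a^2$.

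We first check that $|y_k|\le h$ throughout. If this holds up to $k-1$, then $|y_k|\le Ch<\sqrt h$, and \eqref{y} gives $|y_k|\le(1+Ch)(|y_{k-1}|+Ca/h)$. Iterating, $|y_k|\le Ca/h^2\le h$.

Next, if $y_k<a$, then $|v'(y_k)|\le a^2$, and \eqref{y} gives
\[
y_{k-1}\le a(1-\theta_k/2)+\theta_ka^2<a,\qquad|y_k|\le(1+Ch)(|y_{k-1}|+Cha^2).
\]
So once $y_k\ge a$ this remains true, and until then $|y_k|\le Ca^2$.

Suppose that $y_k<a$ at a step with $-3\le\xi_{k-1}<\xi_k\le-2$, and let $l=\xi_k-\xi_{k-1}\ge ch$. The point $\tilde q=(\xi_k-9a^2/l,\,2a,\,z_k)$ is no farther from $q_{k-1}$ than $q_k$ is, because
\[
(l-9a^2/l)^2+(2a-y_{k-1})^2\le(l^2-9a^2)+9a^2.
\]
But $F(\tilde q)-F(q_k)\ge a^2/h^2-Ca^2/h>0$, which contradicts the maximizing property in Lemma~\ref{lem:C1}. Hence $y_k\ge a$ at the first vertex with $\xi_k>-\frac12$.

\paragraph{Conclusion}
At that vertex $F>-\frac15$, and above this level $F$ and $F_0$ have the same level sets. In both algorithms, $q_k$ is a nearest point to $q_{k-1}$ of the set $\{F_0\ge F_0(q_k)\}$. So $y_{k-1}>0$ implies $y_k>0$. Indeed, if $y_k<0$, reflecting $q_k$ in $\{y=0\}$ gives a nearer point of that set. If $y_k=0$, so does increasing $y_k$ slightly.

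Algorithm~\ref{alg:2} stops after finitely many steps, as in Lemma~\ref{lem:trap}, and it does so at the mode with $y>0$. The set $\{F_0\ge t\}$ is connected for $t\le0$, so Algorithm~\ref{alg:1} can stop only at a level $t>0$. Its cluster is then $\{F_0\ge t,\ y>0\}$, and it returns the same mode. In the original coordinates, both algorithms return $(0,(-1)^n,0)$ for all large $n$. \qed

\end{document}
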